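# When the eigenvalues of a random graph obey the Füredi–Komlós law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an outlying eigenvalue of a random graph with independent edges is, up to a negligible error, a constant plus a quadratic form in the centered adjacency matrix. For dense graphs this happens if and only if the sum of its inverse squared distances to the other eigenvalues tends to zero, and we give an equivalent condition on the edge probabilities. No assumption is made on rank or smoothness, and the condition remains sufficient for sparse graphs. As applications, we extend the limit theorem of Tang (2018) to every measurable graphon and to repeated eigenvalues, and we show that for a typical outlier of a planted partition graph with $K$ blocks the expansion breaks down exactly at $K\asymp n^{1/3}$.

## 1. Introduction

The adjacency matrix of a dense random graph on $n$ vertices typically has a bulk of eigenvalues of order $\sqrt n$ and some much larger outliers. The first limit law for an outlier is the following.

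**Theorem 1** (Füredi and Komlós, 1981). *Let $A$ be symmetric, with independent Bernoulli$(p)$ entries on and above the diagonal, where $p\in(0,1)$ is fixed. Its largest eigenvalue satisfies $\hat\lambda_1-np\to\mathcal N(1-p,\,2p(1-p))$ in distribution.*

The limit is normal because $\hat\lambda_1$ equals a constant plus $v^\top(A-\mathbb EA)v+o_{\mathbb P}(1)$, where $v$ is the constant unit vector. We ask when such an expansion holds in the general independent edge model.

**Definition 1.** Let $P=(p_{ab})$ be a symmetric $n\times n$ matrix with entries in $[0,\rho]$, where $\rho\le1$. We write $A\sim\mathrm{Ber}(P)$ if $A$ is symmetric and the $A_{ab}$, $a\le b$, are independent Bernoulli$(p_{ab})$ variables. We put $W=A-P$ and $s_{ab}=p_{ab}(1-p_{ab})$.

Tang (2018) extended Theorem 1 to dense stochastic blockmodel and generalized random dot product graphs; see also Athreya, Cape and Tang (2022). There $P$ has fixed rank, and the differences between the outliers of $A$ and those of $P$ are jointly normal in the limit, provided that the limiting eigenvalues are simple. For repeated eigenvalues, Tang (2018) gives marginal laws with a random normalization. Chakrabarty, Chakraborty and Hazra (2020) treat simple eigenvalues of nonnegative definite kernels of finite rank when $n\rho\gg(\log n)^\xi$, $\xi>8$. Fan, Fan, Han and Lv (2022) and Bhattacharya, Chakrabarty and Hazra (2026) allow more general noise, again with a low-rank signal. Chatterjee and Huang (2024) reach infinite rank, for simple eigenvalues of dense Lipschitz graphons. Aalipur (2026) treats bounded graphons, and transfers the results to $A$ on the scale $\sqrt n$, where the edge noise is negligible.

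Smaller gaps have been studied in connection with error bounds for eigenvectors. The sum of inverse squared gaps appears in the bound of Zhong (2017), and Jirak and Wahl (2020) also use conditions that involve all the gaps. Liu, Wang and Wang (2026) show that unequal variances bias the eigenvectors of a low-rank signal.

The present paper gives a condition for the Füredi–Komlós expansion that is both necessary and sufficient. The rank of $P$ is arbitrary, the index of the eigenvalue may grow with $n$, and the nearest gap may exceed the size of the fluctuations by an arbitrarily slowly diverging factor.

## 2. Main results

All quantities may depend on $n$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ and $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$ and $P$, with orthonormal eigenvectors $\hat u_j$ and $u_j$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Given an index $k=k_n$, put $\delta^2=n\rho/\lambda_k^2$. Each of the hypotheses
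$$\text{(H1)}\quad \delta^2=o(\sqrt\rho),\qquad\qquad\text{(H2)}\quad\delta^2=o(1/\log n)$$
makes $\hat\lambda_k$ an outlier. For $\rho=1$, (H1) says only that $|\lambda_k|\gg\sqrt n$.

**Definition 2.** The eigenvalue $\hat\lambda_k$ has a *Füredi–Komlós expansion* if there are a deterministic number $\theta$ and a deterministic unit vector $v$, with $\|v\|_\infty^2=o(\sqrt\rho)$, such that
$$\hat\lambda_k=\theta+v^\top Wv+o_{\mathbb P}(\sqrt\rho).\tag{2.1}$$

**Remark.** Suppose that finitely many eigenvalues $\hat\lambda_{k_l}$ have expansions with parameters $(\theta^l,v^l)$. By Lindeberg's theorem, $\rho^{-1/2}(\hat\lambda_{k_l}-\theta^l)_l$ is asymptotically centered normal with covariances
$$\frac2\rho\sum_{a,b}s_{ab}\,v^l_av^l_b\,v^{l'}_av^{l'}_b.\tag{2.2}$$
In particular, $\theta$ may be replaced by a median of $\hat\lambda_k$. Also, (2.1) is unaffected if $v$ is changed by $o(1)$ in Euclidean norm, because $\operatorname{Var}\operatorname{tr}(BW)\le2\rho\|B\|_F^2$.

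For a matrix $X$, let $\mathcal S[X]$ be the diagonal matrix with entries $\sum_bs_{ab}X_{bb}$. Then $\|\mathcal S[X]\|\le\rho\|X\|_*\le\rho\sqrt n\|X\|_F$.

**Definition 3.** Let $\mathcal I\ni k$ be a set of $m$ consecutive indices, with $m$ fixed. For a real diagonal matrix $D$, let $\theta_1\ge\dots\ge\theta_n$ and $v_1,\dots,v_n$ be the eigenvalues and orthonormal eigenvectors of $H=P+D$, and put $R=\sum_{j\notin\mathcal I}(\theta_k-\theta_j)^{-1}v_jv_j^\top$. We call $\mathcal I$ *isolated* if $D$ can be chosen so that $\max_{j\in\mathcal I}|\theta_j-\theta_k|=O(\sqrt\rho)$ and
$$\rho\|R\|_F^2=\sum_{j\notin\mathcal I}\frac{\rho}{(\theta_j-\theta_k)^2}\to0,\qquad\|D-\mathcal S[R]\|=o(\sqrt\rho).\tag{2.3}$$

The last requirement is an approximate form, on the real axis, of the matrix Dyson equation (see Ajanki, Erdős and Krüger, 2019). Our main result compares the following four statements.

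- **(a)** $\hat\lambda_k$ has a Füredi–Komlós expansion.
- **(a$^+$)** It has one for which $|v^\top\hat u_k|\to1$ in probability.
- **(b)** $\rho\sum_{j\ne k}(\hat\lambda_j-\hat\lambda_k)^{-2}\to0$ in probability.
- **(c)** The set $\{k\}$ is isolated.

**Theorem 2.** *Let $A\sim\mathrm{Ber}(P)$, and let $c>0$ be a constant.*

*(i) If $\rho=1$, $c\le p_{ab}\le1-c$ for $a\ne b$, and $|\lambda_k|\ge\sqrt n\log^2n$, then (a), (a$^+$), (b) and (c) are equivalent.*

*(ii) Under (H1) or (H2), (b) implies (a$^+$). If also $s_{ab}\ge c\rho$ for $a\ne b$, the two are equivalent.*

*(iii) Under (H1), (b) and (c) are equivalent. When they hold, (a$^+$) holds with $\theta=\theta_k$ and $v=v_k$.*

Condition (b) involves only the observed spectrum, and (c) involves only $P$. For the Erdős–Rényi graph we may take $D=(1-p)I$, which gives $\theta_1=np+1-p$ and Theorem 1. In general, (c) can often be checked without finding $D$.

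**Corollary 1.** *Assume (H1), and put $\mathrm{gap}=\min_{j\ne k}|\lambda_j-\lambda_k|$ and $\Sigma=\sum_{j\ne k}|\lambda_j-\lambda_k|^{-1}$. If $\rho\Sigma/\mathrm{gap}\to0$, then (c) holds with $D=\mathcal S[R]$ and $\|D\|\le2\rho\Sigma$, and (2.1) holds with $\theta=\theta_k$ and $v=u_k$.*

Eigenvalues that lie within $O(\sqrt\rho)$ of one another must be treated together. The next result extends to arbitrary $P$ a description known for finite-rank deformations of Wigner matrices (Knowles and Yin, 2014).

**Theorem 3.** *Assume (H1), let $\mathcal I$ be isolated, and let $V$ have columns $v_j$, $j\in\mathcal I$. Then $(\hat\lambda_j)_{j\in\mathcal I}$ differs by $o_{\mathbb P}(\sqrt\rho)$ from the ordered eigenvalues of $\operatorname{diag}(\theta_j)_{j\in\mathcal I}+V^\top WV$.*

We now turn to graphons. Let $X_1,X_2,\dots$ be i.i.d. with law $F$, and let $w$ be a symmetric measurable kernel with values in $[0,1]$. Given the $X_a$, let $A\sim\mathrm{Ber}(P)$ with $p_{ab}=\rho\,w(X_a,X_b)$; the diagonal of $P$ may also be set to zero. Assume that $\rho\to\rho_0$.

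Fix finitely many distinct nonzero eigenvalues $\mu$ of the integral operator of $w$ on $L^2(F)$. For each one, let $\phi_\mu$ be the vector formed by an orthonormal basis of its eigenspace. Let $(\Psi_\mu)$ be jointly Gaussian centered symmetric matrices with the same covariances as $(\phi_\mu(X_1)\phi_\mu(X_1)^\top)$. We will see that each $\Psi_\mu$ almost surely has simple eigenvalues.

For $l=(\mu,i)$, put $\mu_l=\mu$ and $\psi_l=o_l^\top\phi_\mu$, where $o_l$ is a unit eigenvector for the $i$th largest eigenvalue of $\mu\Psi_\mu$. Let $k_l$ be the index of the $i$th largest of the eigenvalues of $P/(n\rho)$ that converge to $\mu$. With $\tilde w=w(1-\rho_0w)$, define the random quantities
$$b_l=\frac1{\mu_l}\iint\psi_l(x)^2\,\tilde w(x,x')\,dF\,dF,\qquad\Gamma_{ll'}=2\iint(\psi_l\psi_{l'})(x)\,(\psi_l\psi_{l'})(x')\,\tilde w(x,x')\,dF\,dF.$$

**Corollary 2.** *Let $Z$ be a standard normal vector independent of $(\Psi_\mu)$. If $\rho=1$, then*
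$$(\hat\lambda_{k_l}-\lambda_{k_l})_l\xrightarrow{d}b+\Gamma^{1/2}Z.$$
*Suppose instead that $\rho\sqrt n\to\infty$, or that $n\rho/\log n\to\infty$ and the chosen $\mu$ are simple. If $m_l$ is a conditional median of $\hat\lambda_{k_l}$ given the $X_a$, then $\rho^{-1/2}(\hat\lambda_{k_l}-m_l)_l\xrightarrow{d}\Gamma^{1/2}Z$.*

For $w(x,x')=x^\top I_{p,q}x'$, $\rho=1$ and simple eigenvalues, $b$ and $\Gamma$ are deterministic, and we recover Theorem 2 of Tang (2018). Our last result lets the number of blocks grow.

**Corollary 3.** *Fix $0<q<p<1$, and let $K\to\infty$ with $K=o(\sqrt n/\log^2n)$. Give the vertices independent uniform labels in $\{1,\dots,K\}$. Put $\rho=1$, $p_{ab}=p$ for equal labels, and $p_{ab}=q$ otherwise. Choose $k$ uniformly from $\{2,\dots,K\}$, independently of everything else.*

*(i) If $K^3/n\to0$, then, with $\sigma_k^2=2\sum_{a,b}s_{ab}u_k(a)^2u_k(b)^2$,*
$$\frac1{\sigma_k}\Big(\hat\lambda_k-\lambda_k-(1-p-q)-\sum_{j\ne k}\frac{q(1-q)}{\lambda_k-\lambda_j}\Big)\xrightarrow{d}\mathcal N(0,1).$$

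*(ii) If $\liminf K^3/n>0$, then (2.1) fails for every choice of $\theta$ and unit $v$, depending on the labels and on $k$, with $\|v\|_\infty\to0$ in probability.*

The necessity statements concern the expansion (2.1). They do not exclude a normal limit that arises in another way, as for finite-rank outliers of order $\sqrt n$. For sparse graphs we prove necessity only for (a$^+$).

## 3. Proof of Theorem 2, Theorem 3 and the corollaries

Since $|\lambda_k|\le n\rho$, either (H1) or (H2) gives $\delta\to0$, $|\lambda_k|\to\infty$ and $n\rho/\log n\to\infty$. For a real diagonal $D$ with $\|D\|\le\sqrt{n\rho}$, a bound which (2.3) implies for large $n$, put
$$A_t=P+(1-t^2)D+tW,$$
so that $A_0=H$ and $A_1=A$. Under (H1) we allow all $t\in[0,1]$. Under (H2) we take $t=1$.

Call $z=\theta+i\eta$ *admissible* if $|\theta-\lambda_k|\le|\lambda_k|/4$ and $\sqrt\rho\le\eta\le|\lambda_k|$. Put $L=\eta/\sqrt\rho$. Whenever we choose a sequence $L\to\infty$, we take $L\le\sqrt n$, so that $\eta=o(|\lambda_k|)$. Let $G=(z-A_t)^{-1}$, with columns $g_a$ and mean $\bar G$. Write the eigenvalues of $A_t$ as $\theta+\eta x_j$, and define
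$$Y=\eta^2\|G\|_F^2=-\eta\operatorname{Im}\operatorname{tr}G=\sum_j\frac1{1+x_j^2},\qquad y=1+\mathbb EY,\qquad N=\sum_jf(x_j),$$
where $f(x)=\pi^{-1}\big(\arctan x+x/(1+x^2)\big)$. This is a smooth step function, with
$$f'(x)=\frac2{\pi(1+x^2)^2},\qquad\big|f(x)-\tfrac12\operatorname{sgn}x\big|\le\frac1{|x|(1+x^2)}.\tag{3.1}$$

The argument rests on three estimates, uniform in $t$ and in admissible $z$. Variances of vectors and matrices are taken in the Frobenius norm. First, for deterministic $B$ with $\|B\|\le1$,
$$\operatorname{Var}F\le Cy^2/L^2\qquad\text{for }F\in\{\eta G,\ \eta\operatorname{tr}(BG),\ Y,\ N\}.\tag{3.2}$$
Second, if (H1) holds and $L\to\infty$, then
$$(z-H)\bar G=I+t^2(\mathcal S[\bar G]-D)\bar G+\mathcal E,\qquad\|\mathcal E\|_F=y^2\,o(1/L).\tag{3.3}$$
Third, let $t=1$ and $y=O(1)$. If $v,w$ are deterministic real unit vectors such that $i\eta Gv-v$ and $i\eta Gw-w$ tend to zero in probability, then
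$$\operatorname{Var}\big(\eta^2v^\top Gw+v^\top Ww\big)=o(\rho).\tag{3.4}$$

We use these with $\eta$ slightly larger than $\sqrt\rho$, where an isolated group of eigenvalues dominates $G$ in Frobenius norm. Eq. (3.3) locates the group, continuity in $t$ identifies its indices, and (3.4) gives its fluctuations. The converse statements come from a lower bound on variances.

Several tools are borrowed. Combining a Poincaré inequality with integration by parts is classical (Pastur and Shcherbina, 2011). The path $A_t$ is in the spirit of the method of characteristics (von Soosten and Warzel, 2019). Smoothed counting functions are a standard substitute for single eigenvalues (Landon, Lopatto and Marcinek, 2020). The next lemma uses the leave-one-out method (Abbe, Fan, Wang and Zhong, 2020).

**Lemma 1.** *Let $\Pi$ be the spectral projection of $A_t$ on $\{|x|\ge|\lambda_k|/2\}$. There is a set $\Omega$ of graphs, with $\mathbb P(\Omega^c)\le n^{-100}$, on which $\|W\|\le C\sqrt{n\rho}$ and $\max_a\Pi_{aa}\le\kappa$. Here $\kappa=C\delta^2$ under (H1), and $\kappa=C\rho\delta^2$ under (H2). In both cases $\kappa=o(\sqrt\rho)$ and $\kappa n/\lambda_k^2\to0$.*

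*Proof.* Theorem 5.2 of Lei and Rinaldo (2015) states that if $n\rho\ge\log n$, then $\|W\|\le C_r\sqrt{n\rho}$ with probability at least $1-n^{-r}$, for any fixed $r$. Loops change the norm by at most one. Under (H1) it remains to note that $\Pi_{aa}\le4\|A_te_a\|^2/\lambda_k^2\le C\delta^2$.

Assume (H2). Put $q=C_1\sqrt{n\rho\log n}=o(|\lambda_k|)$ with $C_1$ large, so that we may assume $\|W\|\le q$. Let $W^{(a)}$ be $W$ with row and column $a$ set to zero. For a column $p$ of $P$ and $|\zeta|=5q$, put $\xi=(\zeta-W)^{-1}p$ and $\xi^{(a)}=(\zeta-W^{(a)})^{-1}p$. By independence and Bernstein's inequality, $|(W\xi^{(a)})_a|\le q\|\xi^{(a)}\|_\infty$ outside an event of probability $n^{-200}$. Hence
$$|(W\xi)_a|\le q\|\xi\|_\infty+2q\|\xi-\xi^{(a)}\|,\qquad\|\xi-\xi^{(a)}\|\le\frac{|(W\xi)_a|+q\|\xi\|_\infty}{4q},$$
where the second bound is the resolvent identity. Thus $\|W\xi\|_\infty\le3q\|\xi\|_\infty$, and $\zeta\xi=p+W\xi$ gives $\|\xi\|_\infty\le\rho/(2q)$.

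Take a union bound over $a$, over $p$, and over $n$ equally spaced values of $\zeta$. Since $\|d\xi/d\zeta\|\le\rho\sqrt n/q^2$, we get $\|\xi\|_\infty\le\rho/q$ on the whole circle. By Cauchy's formula, the entries of $W^lP$ are at most $5\rho(5q)^l$ in modulus. Let $\hat U$ and $\hat\Lambda$ hold the eigenpairs belonging to $\Pi$. Then $\hat U=\sum_{l\ge0}W^lP\hat U\hat\Lambda^{-l-1}$, so the rows of $\hat U$ have norm at most $C\rho\sqrt n/|\lambda_k|$. ∎

All integrands below are $O(n^{20})$. The contribution of $\Omega^c$ to expectations is therefore negligible, and we omit it.

**Proof of Eq. (3.2).** For $e=\{a,b\}$, let $\nabla_eF$ be the value of $F$ at $A_{ab}=1$ minus its value at $A_{ab}=0$. Then $\mathbb E[W_{ab}F]=s_{ab}\mathbb E\nabla_eF$. The Bessel and Efron–Stein inequalities give
$$\sum_{a\le b}s_{ab}\|\mathbb E\nabla_eF\|^2\le\operatorname{Var}F\le\sum_{a\le b}s_{ab}\,\mathbb E\|\nabla_eF\|^2.\tag{3.5}$$

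Split the spectral decomposition of $G$ according to $\Pi$. On $\Omega$ we obtain
$$|G_{ab}|\le\frac4{|\lambda_k|}+\frac\kappa\eta=o(1),\qquad\|g_a\|^2\le\frac{16}{\lambda_k^2}+\frac\kappa{\eta^2},\qquad|G_{aa}|\le\frac4{|\lambda_k|}+\sqrt\kappa\,\|g_a\|.$$
Put $Q=\sum_a|G_{aa}|^2\le Y/\eta^2$ and $\omega=\eta^2Q\max_a\|g_a\|^2$. It follows that
$$Q\le32n/\lambda_k^2+2\kappa Y/\eta^2,\qquad\omega\le16Y/\lambda_k^2+\kappa Q=o(1)(1+Y).\tag{3.6}$$

Flipping $A_{ab}$ adds $h(e_ae_b^\top+e_be_a^\top)$ to $A_t$. Here $h=\pm tc_e$, with $c_e=1$ for $a\ne b$ and $c_e=1/2$ for $a=b$. The flip multiplies $\det(z-A_t)$ by $\Delta=(1-hG_{ab})^2-h^2G_{aa}G_{bb}$, and Woodbury's formula gives
$$\nabla_eG=tc_e\alpha\,(g_ag_b^\top+g_bg_a^\top)+\beta\,(G_{bb}\,g_ag_a^\top+G_{aa}\,g_bg_b^\top),\tag{3.7}$$
where $\alpha=(1-hG_{ab})/\Delta$ and $\beta=\pm h^2/\Delta$. On $\Omega$ we have $|\beta|\le2$ and $|\alpha-1|\le C(|G_{ab}|+|G_{aa}G_{bb}|)=o(1)$.

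Next, $\pi N=\sum_j\arg(i-x_j)-n\pi/2-\eta\operatorname{Re}\operatorname{tr}G$. By continuity in $h$, a flip changes the first sum by the principal argument of $\Delta$. Since $|\operatorname{Im}G_{aa}|=\eta\|g_a\|^2$,
$$|\arg\Delta|\le C\big(|G_{ab}|+\eta|G_{aa}|\|g_b\|^2+\eta|G_{bb}|\|g_a\|^2\big).$$
Now use $\|GBG\|_F\le\|G\|_F/\eta$ and $Q\sum_a\|g_a\|^4\le\omega Y/\eta^4$. On $\Omega$, simultaneously for all admissible $z$,
$$\begin{gathered}\sum_e\big(|\eta\nabla_e\operatorname{tr}(BG)|^2+|\nabla_eN|^2\big)\le\frac{CY(1+\omega)}{\eta^2},\qquad\sum_e\|\eta\nabla_eG\|_F^2\le\frac{CY(Y+\omega)}{\eta^2},\\ \max_e\big(|\nabla_eY|+|\nabla_eN|\big)\le C\max_{a,b}|G_{ab}|=o(1).\end{gathered}\tag{3.8}$$
Taking $B=I$ gives $\operatorname{Var}Y\le Cy+o(1)\mathbb EY^2$, so $\mathbb EY^2\le Cy^2$. Eq. (3.2) now follows from (3.5), (3.6) and (3.8).

**Proof of Eq. (3.3).** Row $a$ of $\mathbb E[WG]$ is $\sum_bs_{ab}\,\mathbb E[e_b^\top\nabla_eG]$. By (3.7), on $\Omega$,
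$$e_b^\top\nabla_eG=(tG_{bb}+r_{ab})g_a^\top+r'_{ab}\,g_b^\top,$$
where $|r'_{ab}|\le C(|G_{ab}|+|G_{aa}G_{bb}|)$, and $r_{ab}$ obeys the same bound multiplied by $|G_{bb}|$. Taking expectations in $(z-A_t)G=I$ gives the identity in (3.3), with three contributions to $\mathcal E$. Under (H1), Eq. (3.6) gives $\rho Q/\eta=o(1/L)(1+Y)$.

The terms $r'_{ab}$ contribute at most
$$\mathbb E\,\|(s_{ab}r'_{ab})\|_F/\eta\le C\,\mathbb E\big[L^{-2}\sqrt Y+\rho Q/\eta\big].$$
The terms $r_{ab}$ contribute at most
$$\mathbb E\Big[\|G\|_F\max_a\sum_bs_{ab}|r_{ab}|\Big]\le C\,\mathbb E\big[\sqrt Y\,(L^{-2}\sqrt\omega+\rho Q/\eta)\big].$$
The last contribution is $t^2\,\mathbb E[\mathcal S[G-\bar G](G-\bar G)]$. By Cauchy–Schwarz in each row and (3.2), its norm is at most
$$\big(\max_a\operatorname{Var}\mathcal S[G]_{aa}\big)^{1/2}(\operatorname{Var}G)^{1/2}\le Cy^2/L^4.$$
All three are $y^2o(1/L)$.

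**Proof of Eq. (3.4).** Put $\xi=i\eta Gv$ and $\xi'=i\eta Gw$. These vectors have norm at most one, and $|\xi_a|\le\eta\|g_a\|$. By (3.7), on $\Omega$,
$$\sum_e\big|\nabla_e(\eta^2v^\top Gw+v^\top Ww)\big|^2\le C\big(\|\xi\xi'^\top-vw^\top\|_F^2+\omega\big)+o(1).$$
The expectation of the right side tends to zero, and (3.5) gives (3.4).

We use (3.4) mainly in the following form.

**Lemma 2.** *Let $t=1$, $L\to\infty$ and $y=O(1)$. Suppose that $x_j\to0$ in probability for $j\in\mathcal I$. Let $V$ be a deterministic $n\times m$ matrix with orthonormal columns such that $\|VV^\top-\sum_{j\in\mathcal I}\hat u_j\hat u_j^\top\|=O_{\mathbb P}(1/L)$. Then the numbers $\eta x_j/(1+x_j^2)$, $j\in\mathcal I$, differ by $o_{\mathbb P}(\sqrt\rho)$ from the ordered eigenvalues of $-\eta^2V^\top(\operatorname{Re}\bar G)V+V^\top WV$.*

*Proof.* The hypotheses give $i\eta GV-V\to0$ in probability. By (3.4), the matrix in the statement is within $o_{\mathbb P}(\sqrt\rho)$ of
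$$-\eta^2V^\top(\operatorname{Re}G)V=\sum_j\frac{\eta x_j}{1+x_j^2}\,V^\top\hat u_j\hat u_j^\top V.$$
The terms with $j\notin\mathcal I$ sum to $O_{\mathbb P}(\eta/L^2)=o_{\mathbb P}(\sqrt\rho)$. The matrix with columns $V^\top\hat u_j$, $j\in\mathcal I$, is within $O_{\mathbb P}(L^{-2})$ of an orthogonal matrix. Weyl's inequality finishes the proof. ∎

**Proof of Theorem 3, and that (c) implies (a$^+$) and (b).** Take $\theta=\theta_k$, and let $L\to\infty$ so slowly that $\eta\|R\|_F\to0$. Put $M=(z-H)^{-1}$. Then $\eta^2\|M\|_F^2\to m$ and $\|M-R\|_*\le m/\eta+\eta\|R\|_F^2$. Hence $\|\mathcal S[M]-D\|=o(\sqrt\rho)$.

Let $\varrho=\eta\|\bar G-M\|_*$. Multiplying (3.3) by $M$ and using $\|MX\|_*\le\|M\|_F\|X\|_F$, we get
$$\varrho\le C\sqrt y\,\varrho/L^2+y^2o(1/L).$$
If $y\le m+2$, this gives $\varrho=o(1/L)$, and then $y=1-\eta\operatorname{Im}\operatorname{tr}\bar G=m+1+o(1)$. At $t=0$ we have $G=M$, and $y$ is continuous in $t$. Therefore
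$$\varrho=o(1/L)\quad\text{and}\quad y\to m+1,\qquad\text{uniformly in }t\in[0,1].$$

By (3.2), uniformly in $t$, we have $\eta\|G-M\|_F=O_{\mathbb P}(1/L)$ and $Y=m+o_{\mathbb P}(1)$. The eigenvalues of $-\eta\operatorname{Im}G$ are the numbers $(1+x_j^2)^{-1}$. Comparing with $-\eta\operatorname{Im}M$ shows that $m$ of the $x_j$ tend to zero, while the others satisfy $\sum x_j^{-2}\to0$, in probability.

Let $n_+$ and $n_-$ count the positive and negative values among these other $x_j$. By (3.1), $N=(n_+-n_-)/2+o_{\mathbb P}(1)$. Since $\operatorname{Var}N\to0$, the mean $\mathbb EN$ is within $o(1)$ of $\frac12\mathbb Z$, uniformly in $t$. It is continuous in $t$, so it stays near a single point of $\frac12\mathbb Z$. As $n_++n_-=n-m$, the value of $n_+$ at $t=1$ equals its value at $t=0$ with probability tending to one. Thus the $m$ small $x_j$ are those with $j\in\mathcal I$.

The Davis–Kahan theorem, applied to $-\eta\operatorname{Im}G$ and $-\eta\operatorname{Im}M$, shows that $V$ satisfies the hypothesis of Lemma 2. Since $\eta\varrho=o(\sqrt\rho)$,
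$$-\eta^2V^\top(\operatorname{Re}\bar G)V=\operatorname{diag}(\theta_j-\theta)_{j\in\mathcal I}+o(\sqrt\rho).$$
The eigenvalues in Lemma 2 are therefore $O_{\mathbb P}(\sqrt\rho)$, and the denominators $1+x_j^2$ can be dropped. This proves Theorem 3.

For $m=1$ we have also obtained (b), and (a$^+$) with $\theta=\theta_k$ and $v=v_k$. The bound $\|v_k\|_\infty^2\le\kappa$ is Lemma 1 at $t=0$.

From now on $t=1$.

**Proof that (b) implies (a$^+$).** Let $L\to\infty$ so slowly that $\eta^2\sum_{j\ne k}(\hat\lambda_j-\hat\lambda_k)^{-2}\to0$ in probability. We first find a deterministic $\theta$ such that
$$x_k\to0\ \text{ and }\ Y\to1\ \text{ in probability},\qquad y\to2.\tag{3.9}$$

Regard $N$ and $Y$ as functions of $\theta$, and put $\nu=k-(n+1)/2$. Let $\tau$ be the unique solution of $N(\tau)=\nu$, and let $Y_*=Y(\tau)$. We claim that, for any symmetric matrix and a small absolute constant $c_0$,
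$$|N(\theta)-\nu|\le c_0,\ \ Y(\theta)\le4\quad\Longrightarrow\quad|x_k|\le16,\ \ \frac{|\tau-\theta|}\eta+|Y_*-Y(\theta)|\le C|N(\theta)-\nu|.\tag{3.10}$$
Indeed, if $x_k>0$ then (3.1) gives $N\ge\nu+\frac12-Y/x_k$. If $x_k<0$ it gives $N\le\nu-\frac12+Y/|x_k|$. So $|x_k|\le16$, and hence $-\eta N'\ge f'(17)$ on $[\theta-\eta,\theta+\eta]$. Together with $\eta|Y'|\le Y$, this proves the claim.

Taking $\theta=\hat\lambda_k$ in (3.10) shows that $\tau=\hat\lambda_k+o_{\mathbb P}(\eta)$ and $Y_*\to1$ in probability.

Suppose that $A\in\Omega$ and $Y_*\le3$. Then $\tau+i\eta$ is admissible, by (3.10) and Weyl's inequality. Apply (3.10) at $\theta=\tau$ to the graph $A^e$ obtained by flipping $e$, and use (3.8). This gives
$$\sum_e\big(|\nabla_e\tau|^2/\eta^2+|\nabla_eY_*|^2\big)\le C/\eta^2,\qquad\max_e|\nabla_eY_*|=o(1).$$

Now let $\theta$ be a median of $\tau$. Let $F$ be the truncation of $(\tau-\theta)/\eta$ to $[-1,1]$, multiplied by $\min\{1,(4-2Y_*)_+\}$. If $Y_*(A)>3$ and $A^e\in\Omega$, then $Y_*(A^e)>2$, by the last display applied to $A^e$. In that case $\nabla_eF=0$. Moreover $s_{ab}\mathbb P(A^e\notin\Omega)\le\mathbb P(\Omega^c)$. Thus (3.5) gives $\operatorname{Var}F\le C/L^2$.

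The second factor of $F$ equals one with probability tending to one, and the first has median zero. Hence $\tau-\theta=o_{\mathbb P}(\eta)$, which proves the first two limits in (3.9). The third follows because, by (3.2), $\mathbb EY$ is within $Cy/L$ of a median of $Y$.

By (3.9), with probability tending to one, $\hat u_k$ is the top eigenvector of $-\eta\operatorname{Im}G$, with a gap tending to one. Let $v$ be the top eigenvector of $-\eta\operatorname{Im}\bar G$. By (3.2) and Davis–Kahan, Lemma 2 applies with $V=v$. It gives
$$\frac{\eta x_k}{1+x_k^2}=b_0+v^\top Wv+o_{\mathbb P}(\sqrt\rho)$$
with $b_0$ deterministic, and necessarily $b_0=o(\eta)$. The local inverse of $x/(1+x^2)$ has derivative tending to one at the origin. So (2.1) holds, with a new deterministic center.

Finally, $\|\hat u_k\|_\infty^2\le\kappa$ on $\Omega$. Replacing $v$ by a realization of $\pm\hat u_k$ on $\Omega$ that lies within $o(1)$ of it ensures that $\|v\|_\infty^2=o(\sqrt\rho)$.

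**Proof that (b) implies (c) under (H1).** Take $z$ as in (3.9), and put $D=\operatorname{Re}\mathcal S[\bar G]$. Then $\|D\|=o(\sqrt{n\rho})$ and $\|\operatorname{Im}\mathcal S[\bar G]\|\le\rho y/\eta$. By (3.3), $(z-H)\bar G=I+\mathcal E'$ with $\|\mathcal E'\|_F\to0$. For $M=(z-H)^{-1}$ it follows that $\eta\|M\|_F=O(1)$ and $\eta\|\bar G-M\|_*\to0$.

So both the trace and the top eigenvalue of $-\eta\operatorname{Im}M$ tend to one. This means that $H$ has an eigenvalue $\theta_{k'}=\theta+o(\eta)$ whose matrix $R$ satisfies $\eta\|R\|_F\to0$. Then $\|M-R\|_*\le C/\eta$, and
$$\|D-\mathcal S[R]\|\le\rho\|\bar G-R\|_*\le C\rho/\eta=o(\sqrt\rho).$$
Thus $\{k'\}$ is isolated. Since $\lambda_{k'}/\lambda_k\to1$, Theorem 3 applies to $k'$ and gives $x_{k'}\to0$ in probability. By (3.9), $k'=k$ for large $n$. This completes the proof of Theorem 2(iii).

**Proof that (a$^+$) implies (b) when $s_{ab}\ge c\rho$.** Besides (a), we use only the following property. There are a random index $J$, a choice of sign for $\hat u_J$, and numbers $1/n\le\epsilon_n\to0$ such that
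$$\mathbb E\|\hat u_J-v\|^2\le\epsilon_n,\qquad\mathbb E\min\Big\{1,\frac{(\hat\lambda_J-\theta)^2}{\rho L^2}\Big\}\le\frac C{L^2}+\epsilon_n\quad\text{for all }L\ge1.\tag{3.11}$$
Under (a$^+$) this holds with $J=k$.

Put $\xi=i\eta Gv$. Since $\|\xi-v\|\le\|\hat u_J-v\|+\min\{1,|x_J|\}$, we have $\mathbb E\|\xi-v\|^2\le C(L^{-2}+\epsilon_n)$. For $a<b$, Eq. (3.7) gives $\nabla_e\xi=g_av_b+g_bv_a+r_e$. After enlarging $\epsilon_n$, the remainders satisfy, on $\Omega$,
$$\sum_{a<b}\|r_e\|^2\le C\eta^{-2}(1+Y)\big(\|\xi-v\|^2+\epsilon_n\big).$$
Put $\Upsilon=y/L^2$. The Minkowski and Cauchy–Schwarz inequalities give $\rho\sum\|\mathbb Er_e\|^2\le C\Upsilon(L^{-2}+\epsilon_n)$. For the main term, expanding the squares gives
$$\sum_{a<b}\|v_b\mathbb Eg_a+v_a\mathbb Eg_b\|^2\ge(1-2\|v\|_\infty^2)\|\bar G\|_F^2.$$
The lower bound in (3.5) now yields $\rho\|\bar G\|_F^2\le C(1+\Upsilon)(L^{-2}+\epsilon_n)$. Therefore, by (3.2),
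$$\Upsilon=L^{-2}+\rho\|\bar G\|_F^2+\rho\operatorname{Var}G\le C(1+\Upsilon)(L^{-2}+\epsilon_n)+C\Upsilon^2.$$
At $\eta=|\lambda_k|$ we have $\Upsilon\le2\delta^2\to0$. By continuity in $\eta$, it follows that $\Upsilon\le C(L^{-2}+\epsilon_n)$ for all admissible $L$ above a large constant. Consequently,
$$y=O(1)\qquad\text{whenever }L\to\infty\text{ and }L^2\epsilon_n\to0.\tag{3.12}$$

Fix such an $L$. We claim that $\min_{j\ne J}|\hat\lambda_j-\theta|/\sqrt\rho\to\infty$ in probability. Otherwise, along a subsequence, this minimum is bounded with probability bounded away from zero. Choose a realization in which it is bounded and in which $\eta\|G-\bar G\|$ and $\|\hat u_J-v\|$ are $o(1)$. Orthonormalizing the corresponding $\hat u_j$ against $v$ gives a deterministic unit vector $w\perp v$ with $i\eta\bar Gw-w\to0$. By (3.2), Eq. (3.4) applies to $v$ and $w$. But
$$w^\top Gv=w^\top\big(G-(z-\hat\lambda_J)^{-1}I\big)(v-\hat u_J),$$
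so $\mathbb E|\eta^2w^\top Gv|^2\le4\eta^2\epsilon_n=o(\rho)$. Hence $\operatorname{Var}(v^\top Ww)=o(\rho)$. This contradicts $\operatorname{Var}(v^\top Ww)\ge c\rho(1-2\|v\|_\infty^2)$, and the claim follows.

Since $\hat\lambda_k-\theta=O_{\mathbb P}(\sqrt\rho)$, we have $\mathbb P(J=k)\to1$. Let $L\to\infty$ so slowly that (3.12) applies and $\min_{j\ne k}|x_j|\ge1$ with probability tending to one. With probability tending to one, the quantity in (b) is then at most $CY/L^2=o_{\mathbb P}(1)$. This completes the proof of Theorem 2(ii).

**Proof of Theorem 2(i).** Here (H1) holds, and we take $\kappa=C\delta^2\le C\log^{-4}n$. It remains to derive (3.11) from (a). Put $\langle x\rangle=(1+(x-\theta)^2)^{1/2}$ and $\gamma_a=(\langle A\rangle^{-1})_{aa}$. On $\Omega$ we have $\gamma_a\le4/|\lambda_k|+\kappa\le C\kappa$. We first show that, outside an event of probability $O(n^{-100})$,
$$\|\gamma\|^2\le C\log^3n,\qquad\text{and hence}\qquad\kappa\|\gamma\|^2=o(1).\tag{3.13}$$

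Since $\gamma_a\le C\sum_\eta|\operatorname{Im}G_{aa}(\theta+i\eta)|$, with the sum over dyadic $\eta\in[1,n]$, it suffices to prove that $\sum_a(\operatorname{Im}G_{aa})^2\le C\log n$ for each such $\eta$. This is clear if $Y\le C_1\log n$.

For the other case, let $G^{(a)}$ and $Y^{(a)}$ refer to the graph with vertex $a$ deleted, and let $\mathbf a$ be the adjacency vector of $a$. Interlacing gives $Y^{(a)}\ge Y-2$. The Schur complement formula gives $|G_{aa}|\le\eta/\|\eta G^{(a)}\mathbf a\|^2$. Given $G^{(a)}$, the function $\|\eta G^{(a)}\mathbf a\|$ is convex and 1-Lipschitz in $\mathbf a$, with mean square at least $c^2Y^{(a)}$. By the inequality of Talagrand (1995), such a function deviates from its median by more than $u$ with probability at most $4e^{-u^2/4}$. So for large $C_1$, outside an event of probability $n^{-101}$, the inequality $Y>C_1\log n$ implies $\max_a|G_{aa}|\le C\eta/Y$. Since $\sum_a|\operatorname{Im}G_{aa}|=Y/\eta$, this proves (3.13).

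Next we smooth $\hat\lambda_k$. Fix $T>1$ and $\epsilon\in(0,1)$. Let $\chi\ge0$ be smooth and supported in $[-\epsilon,\epsilon]$, with $\int\chi^2=1$. Let $\vartheta$ be smooth and nondecreasing, equal to $0$ below $0$ and to $1$ above $1$. Define
$$\chi_s(x)=\chi(x-\theta-s),\qquad\mathcal N_s=1-k+\sum_j\int_{-\infty}^{\hat\lambda_j}\chi_s^2,\qquad\Phi=\int_{-T}^T\vartheta(\mathcal N_s)\,ds-T.$$
Then $\Phi$ is within $\epsilon$ of the truncation of $\hat\lambda_k-\theta$ to $[-T,T]$. Since $d\mathcal N_s/ds=-\operatorname{tr}\chi_s^2(A)$,
$$\int_{-T}^T\vartheta'(\mathcal N_s)\operatorname{tr}\chi_s^2(A)\,ds\le1.\tag{3.14}$$

The variable $\zeta=\sum_{a<b}v_av_bW_{ab}/s_{ab}$ satisfies $\mathbb E\zeta^2\le C$ and $\mathbb E[\zeta\,v^\top Wv]\to1$. By (a) and Hoeffding's inequality for $v^\top Wv$,
$$\sum_{a<b}v_av_b\,\mathbb E\nabla_e\Phi=\mathbb E[\zeta\Phi]\ge1-Ce^{-T^2/C}-C\epsilon-o(1),\tag{3.15}$$
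where $C$ does not depend on $T$ or $\epsilon$.

Let $\partial_e$ be the ordinary derivative in the direction $E=e_ae_b^\top+e_be_a^\top$, so that $\partial_e\mathcal N_s=2\chi_s^2(A)_{ab}$. Let $m_T$ be the largest value of $(v^\top\hat u_j)^2$ over the $j$ with $|\hat\lambda_j-\theta|\le T+1$, or zero if there is no such $j$. By (3.14),
$$\sum_{a<b}v_av_b\,\partial_e\Phi\le\int_{-T}^T\vartheta'(\mathcal N_s)\,v^\top\chi_s^2(A)v\,ds\le m_T.\tag{3.16}$$

We now compare $\nabla_e$ with $\partial_e$, on $\Omega$ and under (3.13). In this comparison, constants may depend on $T$ and $\epsilon$. For $\eta\ge1$ and $|h|\le1$, column $a$ of the resolvent of $A+hE$ is $\Delta^{-1}((1-hG_{ab})g_a+hG_{aa}g_b)$, which has norm at most $C\|g_a\|$. We also have
$$\gamma_a=\frac2\pi\int_0^\infty\big\|g_a\big(\theta+i\sqrt{1+u^2}\big)\big\|^2du.$$
Therefore $\gamma_a(A+hE)\le C\gamma_a$, and likewise for $b$. The divided differences of $\chi_s$ and $\chi_s^2$ satisfy
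$$|\chi_s[x,x']|\le\frac C{\langle x\rangle\langle x'\rangle},\qquad|\chi_s^2[x,x']|\le C\Big(\frac{\chi_s(x)}{\langle x'\rangle}+\frac{\chi_s(x')}{\langle x\rangle}\Big).$$
Recall that the derivative of a matrix function in the direction $E$ is, in an eigenbasis, the entrywise product of $E$ with the matrix of divided differences. The first bound thus gives $|\frac d{dh}\chi_s(A+hE)_{aa}|\le C\gamma_a\sqrt{\gamma_a\gamma_b}\le C\kappa\gamma_a$. Put $\varphi_a=\chi_s(A)_{aa}\le C\gamma_a$. The second bound and Taylor's formula then give
$$\varepsilon_{ab}:=|\nabla_e\mathcal N_s-\partial_e\mathcal N_s|\le C(\varphi_a\gamma_b+\varphi_b\gamma_a+\kappa\gamma_a\gamma_b).$$
By Cauchy–Schwarz, $\|\varphi\|^2\le\kappa\operatorname{tr}\chi_s^2(A)$. Consequently
$$\begin{aligned}\sum_{a<b}|v_av_b|\,\varepsilon_{ab}&\le C\big(\kappa\|\gamma\|^2\operatorname{tr}\chi_s^2(A)\big)^{1/2}+C\kappa\|\gamma\|^2,\\ \sum_{a<b}|v_av_b|\,|\nabla_e\mathcal N_s|^2&\le C\sum_av_a^2\,\chi_s^4(A)_{aa}+C\sum_a\gamma_a^4\le C\kappa+C\kappa^2\|\gamma\|^2.\end{aligned}$$
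Also $|(\nabla_e-\partial_e)\vartheta(\mathcal N_s)|\le\vartheta'(\mathcal N_s)\varepsilon_{ab}+C|\nabla_e\mathcal N_s|^2$. Integrate over $s$, and use (3.13), (3.14) and Cauchy–Schwarz. The result is
$$\sum_{a<b}|v_av_b|\,|\nabla_e\Phi-\partial_e\Phi|=o(1).$$

Combining this with (3.15) and (3.16), and letting $\epsilon\to0$, we get $\liminf\mathbb Em_T\ge1-Ce^{-T^2/C}$ for every $T>1$. Let $J$ maximize $(v^\top\hat u_j)^2$ over all $j$. Then $(v^\top\hat u_J)^2\to1$ in probability, so the other overlaps sum to $o_{\mathbb P}(1)$. Hence
$$\limsup\mathbb P(|\hat\lambda_J-\theta|>T+1)\le Ce^{-T^2/C}.$$
This gives (3.11) for each fixed $L$. The bound is uniform in $L$ because its left side decreases in $L$. Theorem 2 is proved.

**Proof of Corollary 1.** If $\|D\|\le\mathrm{gap}/4$, Weyl's inequality gives $|\theta_j-\theta_k|\ge|\lambda_j-\lambda_k|/2$. Then $\|\mathcal S[R]\|\le2\rho\Sigma=o(\mathrm{gap})$. So $D\mapsto\mathcal S[R]$ maps this ball of diagonal matrices continuously into itself, and has a fixed point by Brouwer's theorem. At the fixed point, $\rho\|R\|_F^2\le4\rho\Sigma/\mathrm{gap}\to0$, and $v_k=\pm u_k+o(1)$ by Davis–Kahan. Finally, $\|u_k\|_\infty^2\le n\rho^2/\lambda_k^2=\rho\delta^2$.

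In the next two proofs we condition on $P$. The hypotheses hold in probability, and therefore almost surely along a further subsequence of any subsequence, which suffices.

**Proof of Corollary 2.** Fix $\mu$, with multiplicity $r$, and drop it from the subscripts. The entries of $\phi$ are bounded by $1/|\mu|$.

The matrix $\Psi$ has a density on the linear span $\mathcal V$ of the support of $\phi\phi^\top-I$. The support of $\phi(X_1)$ contains a basis $y_1,\dots,y_r$ of $\mathbb R^r$. By the min–max principle, the $j$th eigenvalue of $\sum_i\epsilon^iy_iy_i^\top$ is of order $\epsilon^j$ as $\epsilon\to0$. Thus $\sum_i\epsilon^i(y_iy_i^\top-I)\in\mathcal V$ has simple eigenvalues for small $\epsilon$. The discriminant is therefore a nonzero polynomial on $\mathcal V$, and $\Psi$ almost surely has simple eigenvalues.

Put $\tilde P=P/(n\rho)$. Theorem 3.1 of Koltchinskii and Giné (2000) states that, for a square-integrable kernel, the spectrum of the normalized kernel matrix with zero diagonal converges almost surely in $\ell_2$ to that of the operator. Our diagonal has norm at most $1/n$. Hence exactly $r$ eigenvalues of $\tilde P$ tend to $\mu$, and the rest stay away from it. Collect these $r$ eigenpairs in $(\Lambda,U)$ and the rest in $(\Lambda_\perp,U_\perp)$.

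Let $\Phi_n$ have rows $n^{-1/2}\phi(X_a)^\top$, and put $\Psi_n=\sqrt n(\Phi_n^\top\Phi_n-I)$. Then $\Psi_n\to\Psi$ in distribution, jointly over $\mu$. Put $E_n=(\tilde P-\mu)\Phi_n$. A variance computation and the Hoeffding decomposition give
$$\|E_n\|_F=O_{\mathbb P}(n^{-1/2}),\qquad\Phi_n^\top(\tilde P-\mu)\Phi_n=\mu\Psi_n/\sqrt n+O_{\mathbb P}(1/n).$$
Since $U_\perp^\top\Phi_n=(\Lambda_\perp-\mu)^{-1}U_\perp^\top E_n$, the eigenpairs $(\Lambda_\perp,U_\perp)$ contribute $O_{\mathbb P}(1/n)$ to the second expression. Moreover $U^\top\Phi_n$ is within $o_{\mathbb P}(1)$ of an orthogonal matrix $O$. It follows that
$$\sqrt n\,O^\top(\Lambda-\mu)O=\mu\Psi_n+o_{\mathbb P}(1),\qquad U=\Phi_nO^\top+o_{\mathbb P}(1).$$
So for $k=k_l$ we have $1/\mathrm{gap}=O_{\mathbb P}(1/(\rho\sqrt n))$ and $u_k=\Phi_no_{l,n}+o_{\mathbb P}(1)$, where the $o_{l,n}o_{l,n}^\top$ converge jointly in distribution to the $o_lo_l^\top$.

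If $\rho\sqrt n\to\infty$, then (H1) holds and $\rho\Sigma=O_{\mathbb P}(1)$, so Corollary 1 applies. If instead $\mu$ is simple and $n\rho/\log n\to\infty$, then (H2) holds and the gap is of order $n\rho\gg\|W\|$. The quantity in (b) is then $O_{\mathbb P}(1/(n\rho))$, and $\hat u_k=\pm u_k+o_{\mathbb P}(1)$. In both cases (2.1) holds with $v=u_k$. By the law of large numbers, the covariances (2.2) converge in distribution to $\Gamma$. This proves the second assertion.

When $\rho=1$, we have $R-\theta_k^{-1}I=\theta_k^{-1}(HR-v_kv_k^\top)$. Its nuclear norm is at most $(\|H\|_F\|R\|_F+1)/|\theta_k|=o_{\mathbb P}(1)$. Thus $D=\mathcal S[I]/\lambda_k+o_{\mathbb P}(1)$, and
$$\theta_k-\lambda_k=\frac{u_k^\top Dv_k}{u_k^\top v_k}=\frac1{\lambda_k}\sum_{a,b}s_{ab}u_k(a)^2+o_{\mathbb P}(1).$$
These shifts converge to $b$, jointly with the covariances. The first assertion follows.

**Proof of Corollary 3.** Let $n_1\ge\dots\ge n_K$ be the block sizes. With probability tending to one, they are all $(1+o(1))n/K$. Put $d_j=(p-q)n_j$. The nonzero eigenvalues of $P$ are those of $\operatorname{diag}(d_j)+q(\sqrt{n_in_j})_{i,j}$, so $\lambda_j\ge d_j\ge\lambda_{j+1}$. Hence $\lambda_k\sim(p-q)n/K$, and Theorem 2(i) applies. We first show that (c) is equivalent to
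$$\sum_{j\ne k}(\lambda_j-\lambda_k)^{-2}\to0.\tag{3.17}$$

Suppose that $\|D\|\le\sqrt n$, that $\|R\|\to0$, and that $D$ is uniformly within $o(1)$ of a constant $D_j$ on each block $j$. Let $\Pi_j$ project onto the vectors that are supported on block $j$ and sum to zero. Since $\Pi_jP=0$ and $(\theta_k-H)R=I-v_kv_k^\top$, we have $(\theta_k-D_j)\operatorname{tr}(\Pi_jR)=(1+o(1))n_j$. The diagonal entries of $R$ in each block thus sum to $(p-q)^{-1}+o(1)$, and
$$\mathcal S[R]=\big(q(1-q)\operatorname{tr}R+1-p-q\big)I+o(1).\tag{3.18}$$
The matrix $\mathcal S[R]$ is always constant on blocks. So under (c), Eq. (3.18) shows that $D$ is within $o(1)$ of a scalar matrix, and (3.17) follows. Conversely, a scalar $D$ does not affect $R$. Under (3.17) we may therefore take $D$ to be the scalar matrix in (3.18). This verifies (c) and gives the center stated in (i).

To prove (i), put $\Xi_j=\sum_{i\ne j}(d_i-d_j)^{-2}$. We claim that $(\lambda_j-\lambda_{j+1})^{-2}\le C\Xi_j$ for $j<K$. This is clear unless $\lambda_j-\lambda_{j+1}<\frac12\min_{i\ne j}|d_i-d_j|$. In that case both eigenvalues solve $q\sum_in_i/(\lambda-d_i)=1$. Subtracting the two equations gives
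$$\frac{4n_j}{(\lambda_j-\lambda_{j+1})^2}\le\frac{n_j}{(\lambda_j-d_j)(d_j-\lambda_{j+1})}=\sum_{i\ne j}\frac{n_i}{(\lambda_j-d_i)(\lambda_{j+1}-d_i)}\le4n_1\Xi_j,$$
as claimed. With interlacing, this bounds the sum in (3.17) by $C(\Xi_{k-1}+\Xi_k)+n/\lambda_k^2$.

For two fixed labels, the difference of their block sizes takes any given value with probability at most $C\sqrt{K/n}$, as one sees by conditioning on the sum of the sizes. Therefore
$$\mathbb E\min\{1,\Xi_{k-1}+\Xi_k\}\le CK\sqrt{K/n}.$$
This tends to zero when $K^3/n\to0$, which proves (i).

For (ii), Chebyshev's inequality shows that the expected fraction of blocks with $|n_j-n/K|>T\sqrt{n/K}$ is at most $T^{-2}$. We have $\lambda_j-\lambda_{j+1}\le d_{j-1}-d_{j+1}$. Over the $j$ for which neither $n_{j-1}$ nor $n_{j+1}$ is exceptional, these bounds sum to at most $4T\sqrt{n/K}$. Hence, for $u>0$,
$$\mathbb P(\lambda_k-\lambda_{k+1}>u)\le C\Big(\frac1{T^2}+\frac Tu\sqrt{\frac n{K^3}}\Big)+o(1).$$
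If $\liminf K^3/n>0$, the gap is thus bounded with probability at least $1/2$. If (2.1) held, we could select realizations of the labels and of $k$ along which (a) holds and the gap stays bounded. By Theorem 2(i), this contradicts (3.17). ∎
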